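# Shannon-Optimal Coding of Gaussian Inputs in a Single-Layer Feedforward Neural Network, and Its Exact Price in Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract—***We ask whether one feedforward layer can be an optimal code in Shannon's sense, with rate measured by the joint entropy of its outputs. Let the input be Gaussian with eigenvalues $\lambda_j$, let $\theta$ be the reverse water-filling level, and suppose that $\lambda_1/\theta$ stays bounded while the total rate grows. We prove that a single layer of threshold units with a linear decoder asymptotically attains the rate-distortion function $R=\frac12\sum_j\ln_+(\lambda_j/\theta)$. We then determine the redundancy that this requires. Among all single layers with monotone, finite-valued node functions that attain $R$, with any weights, width and decoder, the least possible sum of the entropies of the individual units is asymptotically $S=\frac12\sum_j(\lambda_j/\theta-1)_+$. When this sum is at most $S/\varepsilon$, the number of units needed to come within $\varepsilon S$ of $R$ is $S(1/\varepsilon)^{\Theta(1/\varepsilon)}$ for small $\varepsilon$. The optimal weights are random mixtures of a filter which is found by the averaged dynamics of a Hebbian rule with weight decay.*

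**Keywords—**Neural network, Unsupervised learning, Rate-distortion theory, Karhunen-Loève Transform, Sparse coding, Redundancy, Hebbian learning.

## INTRODUCTION

Sanger (1989) called a layer optimal if its input can be linearly reconstructed from its outputs with least mean squared error. For a linear layer of given width the Karhunen-Loève Transform (KLT) is optimal, and his Generalized Hebbian Algorithm learns it. The resulting code is compact and its outputs are uncorrelated. Sanger distinguished his principle from the information-theoretic one of Linsker (1988), and he left nonlinear node functions for later work.

Both matters arise as soon as the layer is used for coding. Its outputs must be quantized, so its nodes are nonlinear, and its cost is then measured in bits. By this measure the KLT is not optimal even for Gaussian input. At high resolution, quantizing its coefficients costs about a quarter of a bit per coefficient more than Shannon's limit (Gish & Pierce, 1968). The usual ways of recovering this loss search a codebook or process the input in many successive stages. Can a single feedforward layer recover it, and if so, what must that layer look like?

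We answer both questions for high-dimensional Gaussian input at bounded signal-to-noise ratio. A single layer does reach Shannon's limit, provided that its outputs are entropy-coded jointly. Each unit compares one weighted sum with a fixed threshold, and the decoder adds up the weight vectors of the active units.

Our main result is a converse. Every single layer of monotone, finite-valued units that reaches the limit must be redundant, in that the entropies of its units add up to more than their joint entropy. We find the least possible sum exactly. For white input coded at $r$ nats per component it is $(e^{2r}-1)/2$ nats per component. A layer which comes near this minimum must also have many more outputs than the KLT would keep, and must rely on units that rarely respond.

Thus, in this class of networks, optimal coding is incompatible with the removal of redundancy proposed by Barlow (1961). Sparse overcomplete codes are usually explained by the non-Gaussian structure of natural signals (Field, 1994; Olshausen & Field, 1997). Here they are needed even for Gaussian input.

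We first describe the network and prove that it attains the limit. We then prove the converse, give a Hebbian rule and a fast entropy coder, and compare the results with earlier work. Three examples follow.

## 1. THE SPARSE THRESHOLD LAYER

Let $x$ be an $N$-dimensional input with correlation matrix $Q=E[xx^T]$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Gaussian inputs will always have mean zero. A *single-layer network* has outputs

$$y_i=\sigma_i(w_i^Tx),\qquad i=1,\dots,M,$$

where each node function $\sigma_i$ is monotone and takes finitely many values. This includes threshold units, and it includes any linear transform followed by scalar quantizers. A decoder is any function $\hat x(y)$. We measure

$$\mathcal E=E|x-\hat x|^2,\qquad H=H(y_1,\dots,y_M),\qquad T=\sum_iH(y_i),$$

with entropies in nats. The rate is $H$ if the outputs are coded jointly and $T$ if they are coded separately. The *redundancy* is $T-H$.

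Choose a level $0<\theta<\lambda_1$, put $\mu_j=(\lambda_j-\theta)_+$, and define

$$D=\sum_j\min(\lambda_j,\theta),\qquad R=\frac12\sum_j\ln\Big(1+\frac{\mu_j}{\theta}\Big),\qquad S=\frac12\sum_j\frac{\mu_j}{\theta}.\tag{1}$$

For Gaussian input, $(R,D)$ traces the rate-distortion curve, so every code with $\mathcal E\le D$ has $H\ge R$ (Berger, 1971). Throughout, we assume that

$$\mu_1\le\kappa\theta\tag{2}$$

for an arbitrary fixed constant $\kappa>0$. Then $R\le S\le R\kappa/\ln(1+\kappa)$.

Let $C$ be the symmetric matrix with the eigenvectors of $Q$ and eigenvalues $(\mu_j/\lambda_j)^{1/2}$, taken to be zero when $\mu_j=0$. Put

$$v=Cx,\qquad P=E|v|^2=\sum_j\mu_j=2\theta S.$$

Let $I$ be the mutual information between $v$ and $v+\sqrt\theta Z$, where $Z$ is an independent standard normal vector. Then $I\le R$, with equality for Gaussian input.

Write $\phi$ for the standard normal density, $\Psi$ for its upper tail, and $m(t)=\phi(t)/\Psi(t)$ for the mean of a standard normal variable conditioned to exceed $t$. For $t\ge0$ we use the standard bounds

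$$t\le m(t)\le t+\min(1,1/t),\qquad \frac{t^2}2+\ln2\le\ln\frac1{\Psi(t)}\le\frac{t^2}2+1+\ln(1+t).\tag{3}$$

Given a small $\varepsilon>0$, set

$$t=\Big(\frac3{2\varepsilon}\ln\frac1\varepsilon\Big)^{1/2},\quad p=\Psi(t),\quad \eta=\frac\varepsilon{10},\quad a=\Big(\frac{1+\eta}\theta\Big)^{1/2},\quad M=\Big\lceil\frac{a^2P}{p\,m(t)^2}\Big\rceil .$$

Let $G$ be an $M\times N$ matrix with independent standard normal rows $g_i^T$. The *sparse threshold layer* has weight matrix $W=GC$ and computes

$$y_i=\mathbf 1\big[w_i^Tx>t\sqrt P\big],\qquad \hat x=\frac{W^Ty}{a\sqrt{Mp}}.\tag{4}$$

**Theorem 1:** *Fix $\kappa$, and fix $\varepsilon>0$ below a certain absolute constant. Consider a sequence of inputs and levels satisfying* (2), *for which $S\to\infty$ and $|v|^2/P\to1$ in probability. With probability tending to* 1 *over $G$, the network* (4) *satisfies*

$$\mathcal E\le D,\qquad H\le I+\varepsilon S\le R+\varepsilon S,\qquad T\le(1+\varepsilon)S,\qquad M\le S\varepsilon^{-1/\varepsilon}.$$

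For Gaussian input the condition on $|v|^2/P$ is automatic, since its variance is $2\sum\mu_j^2/P^2\le\kappa/S$. The weights depend on the input only through $Q$. The theorem therefore says that a layer designed from second moments is nearly optimal for Gaussian input, and meets the same bounds on any other input with those moments and with concentrated $|v|$.

## 2. PROOF OF THEOREM 1

In this section $\varepsilon$, $t$ and $p$ are fixed, and $M/S$ tends to a positive constant. We write $o_1(S)$ for a random variable whose mean absolute value is $o(S)$. By Markov's inequality, the conditional mean of such a variable given $G$ is $o(S)$ in probability.

For small $\varepsilon$ we have $(4+2\ln(1+t))/t^2\le0.7\varepsilon$. By (3), once $S$ is large,

$$Mp\Big(1+\ln\frac1p\Big)\le(1+\eta)(1+0.7\varepsilon)S+1\le(1+0.9\varepsilon)S.\tag{5}$$

The bound on $M$ also follows from (3), because $e^{t^2/2}=\varepsilon^{-3/(4\varepsilon)}$.

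We first show that the layer imitates additive Gaussian noise. For a pattern $y\in\{0,1\}^M$ with $k\ge1$ active units, define

$$u(y)=k^{-1/2}\sum_iy_ig_i.$$

Put $u(0)=g_0$, an additional independent standard normal vector which we count as part of $G$. For each fixed pattern, $u(y)$ is standard normal. Let $u$ and $k$ denote the values at the actual output.

Let $e=v/|v|$ (any unit vector if $v=0$), $r=|v|/\sqrt P$, and $\gamma_i=g_i^Te$. The $\gamma_i$ are independent standard normal variables, independent of $x$, and $y_i=\mathbf 1[r\gamma_i>t]$. The outputs do not involve the components of the $g_i$ orthogonal to $e$. Hence

$$u=\beta e+Z^\perp,$$

where $\beta=k^{-1/2}\sum y_i\gamma_i$ if $k\ge1$ and $\beta=\gamma_0$ otherwise. Given $x$ and the $\gamma_i$, the vector $Z^\perp$ is standard normal on the orthogonal complement of $e$. With an independent standard normal scalar $Z_0$, the vector $Z=Z^\perp+Z_0e$ is standard normal and independent of $x$. Set $u^*=av+Z$.

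We have $r\to1$ in probability, and both $y_i$ and $y_i\gamma_i$ increase with $r$. The law of large numbers therefore gives $k/M\to p$ and $M^{-1}\sum y_i\gamma_i\to p\,m(t)$ in probability. So $\beta/(a\sqrt P)\to1$ in probability. The variables $\beta^2/S$ are uniformly integrable, because $\beta^2\le\sum_{i=0}^M\gamma_i^2$. Since $Er^2=1$, we also have $r^2\to1$ in mean. It follows that

$$E|u-u^*|^2=E(\beta-a|v|-Z_0)^2=o(S).\tag{6}$$

Next we compute the error. Put $\rho=(k/Mp)^{1/2}$, which is bounded and tends to 1 in probability. Then $\hat x=\rho Cu/a$, and

$$|x-\hat x|^2=|x|^2-\frac{2\rho}a\,v^Tu+\frac{\rho^2}{a^2}|Cu|^2.$$

By (2),

$$\|C\|\le1,\qquad \frac P{1+\kappa}\le\theta\operatorname{tr}C^2\le P.$$

Consequently $|CZ|^2/a^2$ has mean at most $P$ and variance at most $2\theta P=o(P^2)$. The variables $v^TZ/a$ and $v^TC^2Z/a$ have mean square at most $\theta P$. Thus $v^Tu^*/(aP)$ and $|Cu^*|^2/(a^2P)$ are uniformly integrable. Using (6) and the Cauchy-Schwarz inequality, we may replace $u$ by $u^*$, and then $\rho$ by 1, to obtain

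$$|x-\hat x|^2=|x|^2-2|v|^2+|Cv|^2+a^{-2}\operatorname{tr}C^2+o_1(P).\tag{7}$$

The main terms do not involve $G$. We have $E|Cv|^2+\theta\operatorname{tr}C^2=P$ and $\operatorname{tr}Q-P=D$. Averaging over $x$ gives, in probability,

$$\mathcal E=D-\frac\eta{1+\eta}\,\theta\operatorname{tr}C^2+o(P).$$

Hence $\mathcal E\le D$ with probability tending to 1.

It remains to bound the entropies. Let $\ell(y)=-k\ln p-(M-k)\ln(1-p)$. An entropy is at most any cross-entropy, so

$$T\le E[\ell(y)\mid G]\le Mp\Big(1+\ln\frac1p\Big)+o(S)\tag{8}$$

in probability. With (5), this proves the bound on $T$.

Let $\tilde v$ be an independent copy of $v$, and let

$$\Lambda(u)=E_{\tilde v}\exp\big(a\tilde v^Tu-a^2|\tilde v|^2/2\big).$$

This is the density of $u^*$ with respect to the standard normal law. Give each pattern the weight $e^{-\ell(y)}\Lambda(u(y))$. The sum of these weights has mean 1 over $G$, so it is at most $S$ with probability at least $1-1/S$. On that event the cross-entropy bound gives

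$$H\le\ln S+E[\ell(y)\mid G]-E[\ln\Lambda(u)\mid G].\tag{9}$$

The function $\ln\Lambda$ is convex. Its gradient at $u^*$ is $aE[v\mid u^*]$, whose mean square is at most $a^2P=O(S)$. By (6),

$$\ln\Lambda(u)\ge\ln\Lambda(u^*)-o_1(S).$$

The Gaussian Poincaré inequality, $\operatorname{Var}f(Z)\le E|\nabla f(Z)|^2$, shows in turn that

$$\ln\Lambda(u^*)=E[\ln\Lambda(u^*)\mid x]+o_1(S).$$

The observation $u^*$ can be formed from two observations of $v$ with independent noises of variances $\theta$ and $\theta/\eta$. The second carries at most $\eta S$ nats. Therefore

$$E\ln\Lambda(u^*)=\tfrac12a^2P-I(v;u^*)\ge(1+\eta)S-(I+\eta S)=S-I.$$

Inserting this, (5) and (8) in (9) gives $H\le I+0.9\varepsilon S+o(S)$ in probability. This completes the proof. ∎

## 3. OPTIMALITY

The layer (4) has joint entropy near $R$ for Gaussian input, but the entropies of its units add up to about $S$. One might suspect that this redundancy comes from choosing the weights at random, or from using binary units and a linear decoder. The next theorem shows that no choice of weights, quantizers or decoder avoids it.

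**Theorem 2:** *There is an absolute constant $c>0$, and for each $\kappa$ there are constants $A$ and $\varepsilon_0>0$, with the following property. Let $x$ be Gaussian, of any dimension, and let* (2) *hold. Suppose that a single-layer network, with any decoder, has*

$$\mathcal E\le D,\qquad H\le R+\varepsilon S,\qquad 0<\varepsilon\le\varepsilon_0.$$

(a) *Then $T\ge(1-A\varepsilon^{1/4})S$.*

(b) *If also $T\le S/\varepsilon$, then $M\ge S\varepsilon^{-c/\varepsilon}$. If in addition the units are binary, then those whose rarer output has probability at most $\varepsilon^{c/\varepsilon}$ have total entropy at least $S/2$.*

Part (b) matches the width in Theorem 1 up to the constant in the exponent. For binary units $T\le M$, so $M\ge S/\varepsilon$ holds for small $\varepsilon$ even without the condition on $T$. Letting $\varepsilon$ tend slowly to zero in Theorem 1, and applying part (a), gives the exact price of optimality.

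**Corollary:** *Consider Gaussian inputs satisfying* (2) *with $R\to\infty$. There are single-layer networks with $\mathcal E\le D$, $H/R\to1$ and $T/S\to1$. Every sequence of single-layer networks with $\mathcal E\le D$ and $H/R\to1$ has $\liminf T/S\ge1$.*

The least redundancy of an optimal layer is therefore

$$\frac12\sum_{\lambda_j>\theta}\Big(\frac{\lambda_j}\theta-1-\ln\frac{\lambda_j}\theta\Big)+o(R).$$

## 4. PROOF OF THEOREM 2

We give an observer a slightly noisy copy of the input, a device used by Ozarow (1980) for multiple descriptions. If the copy leaves a small fraction $s$ of the variance unexplained, an optimal code still tells the observer about $sS$ nats. We show that almost all of this must come from rarely crossed thresholds, and that each such threshold keeps only a fraction $s$ of its entropy.

### 4.1. A Noisy Copy of the Input

Work in the eigenbasis of $Q$, omit null directions, and write $x_j=\sqrt{\lambda_j}\,z_j$. Put $s=(\varepsilon/\kappa)^{1/2}$, which we may assume is less than 1. With an independent standard normal vector $z'$, define

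$$\xi=\sqrt{1-s}\,z+\sqrt s\,z',\qquad \zeta=\sqrt s\,z-\sqrt{1-s}\,z'.$$

Then $\xi$ and $\zeta$ are independent and standard normal, and $z=\sqrt{1-s}\,\xi+\sqrt s\,\zeta$. Let

$$B=H(y\mid\xi),\qquad J=E\big|E[\zeta\mid y,\xi]\big|^2.$$

Thus $B$ is the information that the code gives the observer, and $J$ is the variance of $\zeta$ that it explains.

**Lemma 1:** *$B\ge(1-2\sqrt{\kappa\varepsilon})\,sS$ and $2B-J\le6\sqrt{\kappa\varepsilon}\,sS$.*

*Proof.* Let $e_j=E\operatorname{Var}(z_j\mid y)\in(0,1]$ and $F_j=\ln(1-s+s/e_j)\ge0$. Estimating $z_j-E[z_j\mid y]$ linearly from $\xi_j-E[\xi_j\mid y]$ shows that

$$E\operatorname{Var}(\zeta_j\mid y,\xi)\le e^{-F_j}.$$

Also $E\operatorname{Var}(\xi_j\mid y)=(1-s)e_j+s=e_je^{F_j}$. Now $B=I(\zeta;y\mid\xi)=H-I(y;\xi)$, and the Gaussian has the greatest entropy for a given variance. Hence

$$\tfrac12\sum F_j\le B\le\Gamma+\tfrac12\sum F_j,\qquad J\ge\sum(1-e^{-F_j}),\tag{10}$$

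where $\Gamma=H+\frac12\sum\ln e_j$. In particular $\Gamma\ge0$.

Put $\nu_j=\mu_j/\theta$, so that $\sum\nu_j=2S$ and $\sum\nu_j^2\le2\kappa S$. Let $d_j=\ln((1+\nu_j)e_j)$ and $\omega(d)=e^d-1-d$. We have $\sum\lambda_je_j\le\mathcal E\le D$, and

$$\frac{\lambda_je_j-\min(\lambda_j,\theta)}\theta\ge e^{d_j}-1$$

for every $j$. (For $\lambda_j<\theta$ this uses $e_j\le1$.) So $\sum(e^{d_j}-1)\le0$, which implies

$$\sum d_j\le0,\qquad 2\Gamma+\sum\omega(d_j)\le2\Gamma-\sum d_j=2(H-R)\le2\varepsilon S.\tag{11}$$

As a function of $d_j$, the quantity $F_j=\ln(1-s+s(1+\nu_j)e^{-d_j})$ is convex, decreasing and 1-Lipschitz. At $d_j=0$ its value is $\ln(1+s\nu_j)$ and its slope lies between $-s-s\nu_j$ and $-s$. Therefore

$$\sum F_j\ge\sum\ln(1+s\nu_j)-s\sum d_j-s\sum\nu_j(d_j)_+.$$

Since $\omega(d)\ge d^2/2$ for $d\ge0$, (11) gives $\sum(d_j)_+^2\le4\varepsilon S$. By the Cauchy-Schwarz inequality,

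$$B\ge sS\big(1-s\kappa/2-\sqrt{2\kappa\varepsilon}\big),$$

and the first claim follows because $s\kappa=\sqrt{\kappa\varepsilon}$.

The function $f(b)=\omega(-b)$ is increasing and convex for $b\ge0$. It satisfies $f(b)\le b^2/2$, and $f(2b)\le4f(b)$ because $f'$ is concave with $f'(0)=0$. Hence $f(b+b')\le2f(b)+2f(b')$. From $F_j\le s\nu_j+(-d_j)_+$ we get $f(F_j)\le s^2\nu_j^2+2\omega(d_j)$. By (10) and (11),

$$2B-J\le2\Gamma+\sum f(F_j)\le2s^2\kappa S+4\varepsilon S=6\varepsilon S.$$

This is the second claim. ∎

### 4.2. The Cost of One Comparison

We next show that an answer of surprisal $\iota$ explains less than $2\iota$ units of variance, by a definite margin.

**Lemma 2:** *There is an absolute constant $c_0>0$ with the following property. If $\zeta$ is a standard normal vector conditioned on a convex set of positive measure, and $\mathcal A$ is an event of probability $e^{-\iota}$ under this conditional law, then*

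$$\big|E[\zeta\mid\mathcal A]-E\zeta\big|^2\le2\iota-c_0\ln(1+\iota).$$

*Proof.* We may assume $\iota>0$. Define $\tau$ by $\Psi(\tau)=e^{-\iota}$, and let $U$ be the component of $\zeta$ along a unit vector. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the density of $U$ is $\phi$ times a log-concave function. Such a law is the image of a standard normal variable $g$ under a nondecreasing 1-Lipschitz map $F$ (Caffarelli, 2000). Among events of a given probability, an upper tail of $U$ has the greatest covariance with $U$. Since $g-F(g)$ is nondecreasing,

$$\operatorname{Cov}(U,\mathbf 1_{\mathcal A})\le\operatorname{Cov}(F(g),\mathbf 1_{g>\tau})\le\operatorname{Cov}(g,\mathbf 1_{g>\tau})=\phi(\tau).$$

Thus $|E[\zeta\mid\mathcal A]-E\zeta|\le m(\tau)$.

The quantity $\Delta=2\iota-m(\tau)^2$ is twice the relative entropy of the law of $g$ given $g>\tau$ with respect to $\mathcal N(m(\tau),1)$. It is therefore positive, and it is continuous in $\iota$. As $\iota\to0$ we have $m(\tau)^2=o(\iota)$, so $\Delta\sim2\iota$. As $\iota\to\infty$, (3) gives $m(\tau)^2=\tau^2+O(1)$ and $2\iota=\tau^2+\ln\tau^2+O(1)$, so $\Delta\sim\ln\iota$. Hence $\Delta/\ln(1+\iota)$ has a positive infimum. ∎

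We now resolve each unit into yes-or-no questions. Discard constant units, and write the argument of each remaining unit as a multiple of $n^Tz$ with $|n|=1$. Its level sets are intervals. Let the interval containing zero have endpoints $-t_-\le0\le t_+$.

The *outer questions* ask whether $n^Tz>t_+$ and whether $-n^Tz>t_-$. We omit a question whose threshold is infinite. The probabilities of "yes" are $p_\pm=\Psi(t_\pm)\le\frac12$. If $H_\pm$ is the entropy of the unit conditional on the corresponding tail, then

$$H(y_i)\ge\sum_\pm p_\pm\Big(\ln\frac1{p_\pm}+H_\pm\Big).\tag{12}$$

After a "yes", *inner questions* locate the level within that tail by further threshold comparisons. An ordered distribution of entropy $H_\pm$ can be searched with at most $H_\pm/\ln2+2$ comparisons on average (Gilbert & Moore, 1959). By (12), the expected number of inner questions for the whole network is at most $3T$.

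Ask the questions unit by unit. Almost surely the answers determine $y$ and are determined by it. Let $\iota_q$ be minus the logarithm of the probability of the $q$th answer, given $\xi$ and the earlier answers. Then $B=E\sum_q\iota_q$.

Given $\xi$ and the earlier answers, $\zeta$ is a standard normal vector conditioned on an intersection of half-spaces. Its successive conditional means form a martingale starting at zero, and $J$ is the sum of the mean squares of the increments. Lemma 2 gives

$$c_0\,E\sum_q\ln(1+\iota_q)\le2B-J.\tag{13}$$

### 4.3. Large Surprisals

By Lemma 1 and (13), most of $B$ must come from very surprising answers. The next lemma bounds their contribution. It is here that we use the fact that each threshold is fixed in advance.

**Lemma 3:** *Let $\iota$ be the surprisal of an outer question with threshold $t\ge0$, let $p=\Psi(t)$, and let $L\ge2$. Put $\delta=(12+2\ln(L/s))/L$.*

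(i) *If $st^2>L/2$, then $E\iota\le(1+\delta)\,s\,p\ln(1/p)$.*

(ii) *If $st^2\le L/2$, then $E[\iota\,\mathbf 1_{\iota>L}]\le8Le^{-L/4}\,p\ln(1/p)$.*

*Proof.* Write the answer as $b=\mathbf 1[n^Tz>t]$, and put $\xi_0=n^T\xi$.

For (i), we have $E\iota\le H(b\mid\xi)$. Let $m_0=E[\xi_0\mid b=1]=\sqrt{1-s}\,m(t)$, and predict $b=1$ with odds $O=p\exp(m_0\xi_0-m_0^2/2)$. Since $EO=p$, the cross-entropy bound and (3) give

$$H(b\mid\xi)\le E[-b\ln O+\ln(1+O)]\le p\Big(\ln\frac1p-\frac{m_0^2}2+1\Big)\le p\Big(\frac{st^2}2+2+\ln(1+t)\Big).$$

The ratio $(2+\ln(1+t))/(st^2/2)$ decreases with $t$, and it is at most $\delta$ when $st^2=L/2$. Since $t^2/2\le\ln(1/p)$, this proves (i).

For (ii), let $\pi_1$ be the probability of $b=1$ given $\xi$ and the earlier answers, and let $\pi_0=E[\pi_1\mid\xi]$. If $\pi_1<e^{-L}$, then $\pi_1\ln(1/\pi_1)\le Le^{-L/2}\sqrt{\pi_1}$. By Jensen's inequality, the answer "yes" contributes at most $Le^{-L/2}E\sqrt{\pi_0}$.

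With $X=t-\sqrt{1-s}\,\xi_0$, we have

$$\sqrt{\pi_0}\le\exp\big(-X_+^2/(4s)\big)\le\exp(st^2-tX).$$

By (3), $1+t\le2\ln(1/p)$ and $e^{-t^2/2}\le\sqrt{2\pi}(1+t)p$. Taking expectations therefore gives

$$E\sqrt{\pi_0}\le e^{st^2/2}e^{-t^2/2}\le5.1\,e^{L/4}\,p\ln(1/p).$$

The answer "no" has surprisal above $L$ only if $\pi_1>\frac12$, an event of probability at most $2p$. It contributes at most $2pLe^{-L}\le2.9\,Le^{-L}p\ln(1/p)$. Adding the two contributions proves (ii). ∎

### 4.4. Completion of the Proof

Call an outer question *rare* if $st^2>L/2$. Let $T_*$ be the sum of $p\ln(1/p)$ over the rare questions. By (12), this sum is at most $T$ even when it is extended to all outer questions.

We bound $B=E\sum\iota_q$ in three parts.

1. The rare questions contribute at most $(1+\delta)sT_*$, by Lemma 3(i).
2. A surprisal $\iota\le L$ satisfies $\iota\le L\ln(1+\iota)/\ln(1+L)$. By (13), these surprisals contribute at most $L(2B-J)/(c_0\ln(1+L))$.
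3. Surprisals above $L$ contribute at most $8Le^{-L/4}T$ for the other outer questions, by Lemma 3(ii). Each inner question asked contributes at most $Le^{-L}$ in conditional mean, for a total of at most $3Le^{-L}T$.

Apply Lemma 1 and divide by $sS$:

$$(1+\delta)\frac{T_*}S\ \ge\ 1-2\sqrt{\kappa\varepsilon}-\frac{6L\sqrt{\kappa\varepsilon}}{c_0\ln(1+L)}-\frac{11Le^{-L/4}}s\cdot\frac TS.\tag{14}$$

To prove (a) we may assume $T\le S$. Take $L=\varepsilon^{-1/4}\ln(1/\varepsilon)$. Then $\delta$ and the three subtracted terms are $O(\varepsilon^{1/4})$, with constants depending only on $\kappa$. Hence $T\ge T_*\ge(1-A\varepsilon^{1/4})S$.

To prove (b), take $L=c_0\ln(1/\varepsilon)/(48\sqrt{\kappa\varepsilon})$. As $\varepsilon\to0$, the middle subtracted term in (14) tends to $\frac14$. The other two and $\delta$ tend to zero, since $T\le S/\varepsilon$. So $T_*\ge S/2$ for small $\varepsilon$. Every rare question has

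$$\ln\frac1p\ge\frac{t^2}2>\frac L{4s}=\frac{2c}\varepsilon\ln\frac1\varepsilon,\qquad c=\frac{c_0}{384}.$$

This proves the statement about binary units. It also gives $p\ln(1/p)\le\frac14\varepsilon^{c/\varepsilon}$ for small $\varepsilon$. There are at most $2M$ outer questions, so $S/2\le\frac12M\varepsilon^{c/\varepsilon}$, as required. ∎

## 5. LOCAL IMPLEMENTATION

### 5.1. Learning the Filter

The only part of $W=GC$ that depends on the input distribution is $C$, and the law of $W$ depends on $C$ only through $C^TC$. Let a square matrix $V$ produce linear responses $v=Vx$ and adapt by

$$\Delta V_{ij}\ \propto\ v_i\Big(x_j-\sum_kV_{kj}v_k\Big)-\theta V_{ij}.\tag{15}$$

This is the subspace rule (Oja, 1989) with weight decay. It differs from Sanger's rule by the decay term and by the absence of the triangular restriction, and it needs only the kind of reciprocal inhibition that his implementation uses.

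**Proposition 1:** *For every nonsingular initial matrix, the solution of the averaged equation $\dot V=VQ-VQV^TV-\theta V$ satisfies $V^TV\to C^2$.*

*Proof.* Put $\Pi=V^TV$, and let $Q_\theta$ be $Q$ minus $\theta$ times the identity. Then $\dot\Pi=Q_\theta\Pi+\Pi Q_\theta-2\Pi Q\Pi$. The inverse satisfies a linear equation, whose solution at time $\tau$ is

$$\Pi^{-1}(\tau)=e^{-\tau Q_\theta}\Pi^{-1}(0)e^{-\tau Q_\theta}+2\int_0^\tau Qe^{-2\tau'Q_\theta}\,d\tau'.$$

This is positive definite for all $\tau$. Bounding $\Pi^{-1}(0)$ above and below by positive multiples of the identity places $\Pi(\tau)$ between two matrices that are diagonal in the eigenbasis of $Q$. In both, the $j$th entry tends to $1-\theta/\lambda_j$ if $\lambda_j>\theta$, and to zero otherwise. ∎

The decay constant is thus the water-filling level. The Riccati method used here is due to Yan, Helmke, and Moore (1994), and the same shrunken gains occur in regularized linear autoencoders (Kunin, Bloom, Goeva, & Seed, 2019). We make no claim about the convergence of the unaveraged rule (15).

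### 5.2. Entropy Coding

Joint coding of the outputs does not require a hidden search.

**Proposition 2:** *Under the assumptions of Theorem* 1, *the outputs can be assigned sequential probabilities, using $O(N)$ real operations per unit, whose code length averaged over $x$ and $G$ is at most $R+\varepsilon S$ for large $S$.*

*Proof.* Store the $g_i$ in the eigenbasis of $Q$. Put $\alpha=a/\sqrt{Mp}$ and

$$\ln\Lambda_k(h)=\frac12\sum_j\Big[\frac{\alpha^2\mu_jh_j^2}{1+k\alpha^2\mu_j}-\ln(1+k\alpha^2\mu_j)\Big].$$

Then $\Lambda_k(h)$ is the mean of $\exp(\alpha\tilde v^Th-k\alpha^2|\tilde v|^2/2)$ over $\tilde v\sim\mathcal N(0,\operatorname{diag}\mu)$. Before unit $i$, let $k$ count the active units so far and let $h$ be the sum of their vectors $g$. Predict $y_i=1$ with odds

$$O_i=p\,\Lambda_{k+1}(h+g_i)/\Lambda_k(h).$$

Since $g_i$ is independent of $k$ and $h$, we have $EO_i=p$. The code length is

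$$\sum_i\big[-y_i\ln O_i+\ln(1+O_i)\big]\le k\ln\frac1p-\ln\Lambda_k(h)+\sum_iO_i,$$

where $k$ and $h$ now take their final values.

In the notation of section 2, $\alpha h=\rho au$ and $k\alpha^2=\rho^2a^2$. Hence

$$2\ln\Lambda_k(h)\ge\min(1,\rho^2)\sum_j\frac{a^2\mu_ju_j^2}{1+a^2\mu_j}-\max(1,\rho^2)\sum_j\ln(1+a^2\mu_j).$$

The quadratic form has norm at most 1 and trace $O(S)$. As in the derivation of (7), we may replace $u$ by $u^*$ and $\rho$ by 1 at a cost of $o_1(S)$. Since $E(u_j^*)^2=1+a^2\mu_j$,

$$E\ln\Lambda_k(h)\ge\tfrac12\sum_j\big[a^2\mu_j-\ln(1+a^2\mu_j)\big]-o(S)\ge S-R-o(S).$$

The result follows from (5). ∎

## 6. RELATED ALGORITHMS

### 6.1. Transform Coding

For Gaussian input, the KLT is the best orthogonal transform to place before scalar quantizers (Goyal, Zhuang, & Vetterli, 2000). Quantized overcomplete expansions were studied by Goyal, Vetterli, and Thao (1998). Chataignon and Rini (2019) considered banks of comparators followed by a further lossy encoder, a stage which we do not allow.

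The closest precursor of Theorem 1 is the result of Marco and Neuhoff (2006) that scalar quantizers with distant thresholds attain the slope of the Gaussian rate-distortion curve as the rate tends to zero. Theorem 1 shows that many such units, acting at once on the same input, remain efficient at any fixed rate.

The filter $C$ is the classical one. Zamir and Feder (1996) reached the same rate and error by placing a dithered high-dimensional lattice quantizer after it. Kipnis and Reeves (2021) coupled the error of a random spherical codebook to Gaussian noise, much as we do in (6). Both methods use a nearest-neighbor search.

### 6.2. Winner-Take-All Networks

Sanger suspected a close relation between his algorithm and winner-take-all learning. As codes, layers with and without competition differ. A nearest-neighbor vector quantizer is a winner-take-all layer, and its indicator outputs satisfy $T\le H+1$. By the source coding theorem, such layers reach Shannon's limit for white Gaussian input with negligible redundancy. Theorem 2 rules this out for monotone units that do not interact.

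Successive selection of random vectors to reduce a residual also reaches the limit (Venkataramanan, Sarkar, & Tatikonda, 2014; No & Weissman, 2016). Those encoders have many sequential stages, whereas (4) has one.

### 6.3. Autoencoders and Sparse Codes

Shevchenko, Kögler, Hassani, and Mondelli (2023) analyzed shallow autoencoders with sign units and linear decoding. With rate measured by the number of units, these stay above the Gaussian limit. Lei, Hassani, and Saeedi Bidokhti (2024) found experimentally that learned transforms did not improve on scalar quantization of Gaussian input, and they introduced lattice quantizers to close the gap.

Random expansion followed by sparsification is a familiar model of sensory circuits (Dasgupta, Stevens, & Navlakha, 2017). To our knowledge, neither the rate-distortion optimality of such a threshold layer nor the lower bound on its redundancy has been shown before.

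## 7. EXAMPLES

In these examples the input is white Gaussian with unit variance and the permitted error is $dN$, where $0<d<1$. Then

$$R=\frac N2\ln\frac1d,\qquad S=\frac N2\Big(\frac1d-1\Big).$$

### 7.1. Separately Coded Outputs

Sanger's image coder assigns bits to each coefficient separately, so its rate is at least $T$. No coder of this type can reach Shannon's limit on our input. More precisely, there is a constant $c(d)>0$ such that every single-layer network with $\mathcal E\le dN$ has

$$T\ge R+c(d)N,$$

whatever its dimension, width, weights, quantizers and decoder.

To see this, choose $\varepsilon\le\varepsilon_0$ so small that $R/S+\varepsilon<1-A\varepsilon^{1/4}$. If $T\le R+\varepsilon S$, then also $H\le R+\varepsilon S$, and Theorem 2(a) gives a contradiction.

### 7.2. Loss of Units

Cottrell, Munro, and Zipser (1987) noted that spreading information evenly among units can protect it from channel errors. Sanger pointed out that this prevents the unequal allocation of bits. For white input and joint entropy coding, evenly spread information need not cost anything.

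Delete units from (4), independently of $G$, so that a fixed fraction $f>0$ remains. Since $C$ is a multiple of the identity, the survivors form the same construction at the error $d'$ defined by

$$\frac1{d'}-1=f\Big(\frac1d-1\Big).$$

Only the gain of the decoder changes, and rounding in $M$ does not affect the proof. By Theorem 1, the survivors are with high probability a nearly optimal code at their own rate.

### 7.3. Several Layers

Now allow $K$ layers, each of which codes the input minus the reconstructions of the earlier layers. This is Sanger's successive subtraction, applied to whole layers. Put

$$S_K=\frac{NK}2\big(d^{-1/K}-1\big).$$

**Proposition 3:** *For white Gaussian input, fixed $d$ and $K$, fixed small $\varepsilon$, and large $N$, there is a cascade of $K$ threshold layers with $\mathcal E\le dN$, $H\le R+\varepsilon S_K$ and $T\le(1+\varepsilon)S_K$.*

*Proof.* Design a layer for white input of variance $\lambda$, with $\theta=d^{1/K}\lambda$. Then $C$ is a multiple of the identity, and section 2 uses nothing about the input except that $|x|^2/N\to\lambda$ in mean. This also gives $I\le R/K+o(N)$. By (7), the weights can be fixed so that the residual has the same property, with a positive limit smaller than $\theta$. Repeat $K$ times and add the entropies. ∎

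The table gives the sums of unit entropies in bits per input component. The one-layer values are the exact asymptotic minima among Shannon-optimal layers. The two-layer values are attainable.

| Shannon rate $R$ | One layer, $S$ | Two layers, $S_2$ |
|---|---|---|
| 1 | 2.16 | 1.44 |
| 2 | 10.8 | 4.33 |
| 3 | 45.4 | 10.1 |

Two layers are therefore provably better than one, and $S_K\to R$ as $K\to\infty$.

## CONCLUSION

For high-dimensional Gaussian input at bounded signal-to-noise ratio, one feedforward layer of threshold units attains Shannon's limit with linear reconstruction. Among optimal layers of monotone, finite-valued units, the least sum of unit entropies is obtained by replacing $\ln(1+\mu_j/\theta)$ with $\mu_j/\theta$ in the formula for the rate. The eigenvectors of the input still determine what is coded. The uncorrelated outputs and small width of the KLT must be given up.

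The required width grows very quickly as the gap closes, so the construction is mainly of theoretical interest. We have not determined the constant in its exponent, or whether the condition on $T$ can be removed from Theorem 2(b). The converse also does not cover non-monotone node functions. The main remaining question is whether $S_K$ is the least sum of unit entropies for an optimal cascade of every depth $K$; we have proved this only for $K=1$.
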